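# HOW FAST CAN CONTINUATION BE IN THE ACCELERATED PROXIMAL GRADIENT METHOD FOR ROBUST PCA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal gradient (APG) algorithm for Robust PCA multiplies its relaxation parameter $\mu$ by a ratio $\eta<1$ after every step, until a floor is reached. Its convergence theory begins only at the floor, when most of the run is over. We ask for which $\eta$ the error keeps pace with $\mu$. We consider large random matrices whose rank is a fixed fraction of the dimension, with a fixed fraction of corrupted entries. Throughout an explicit region of these two fractions, the error is $O(\mu_k)$ at every step if $\eta$ is close enough to $1$. Accuracy $\epsilon$ therefore costs $O(\log(1/\epsilon))$ iterations, whatever the dimension or the condition number. As the two fractions tend to zero, the critical ratio is exactly $1/\sqrt2$. Below it, linear convergence can fail even for an uncorrupted constant matrix. Without momentum, every ratio above $1/2$ works in the same limit.

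**Key words.** Robust PCA, Continuation, Proximal gradient algorithms, Sharpness, Graph matrices.

**AMS subject classifications.** 90C25, 60B20, 15A60

## 1. Introduction.

Robust PCA recovers a low-rank matrix $A_\star$ and a sparse matrix $E_\star$ from their sum $D\in\mathbb R^{m\times m}$ by solving

$$\min_{A,E}\ \|A\|_*+\lambda|E|_1,\quad\text{subject to}\quad D=A+E,\tag{1.1}$$

with $\lambda=m^{-1/2}$ [6]. Lin, Ganesh, Wright, Wu, Chen and Ma [11] apply FISTA [4] to the relaxation $\mu\|A\|_*+\mu\lambda|E|_1+\frac12\|D-A-E\|_F^2$. They take one step for each value of $\mu$, and set

$$\mu_{k+1}=\max(\eta\mu_k,\bar\mu).\tag{1.2}$$

A similar scheme is used for matrix completion in [14].

The runs reported in [11] take between 126 and 132 iterations. With the recommended parameters, at least 110 of these precede the floor $\bar\mu$, and the convergence theorem of [11] does not concern them. So it is natural to ask: *do the iterates stay within $O(\mu_k)$ of $(A_\star,E_\star)$ while $\mu_k$ falls, and how small may $\eta$ be?*

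Existing theory does not answer this. Methods with geometrically decreasing parameters converge linearly on sharp problems, at a rate set by the ratio of the Lipschitz constant to the sharpness [8, 1]. For (1.1) that ratio is at least of order $\sqrt m$, as one sees by perturbing a single entry. The homotopy analysis of [15] uses inner loops and a restricted eigenvalue condition. The analogous condition fails here, because a matrix can be both sparse and of low rank. The linear rates in [10] hold for fixed $\mu$, after an identification phase. The linear rates of the nonconvex methods [12, 5] require a corrupted fraction $O(1/r)$ at rank $r$.

We answer the question for the unmodified algorithm, with both the rank and the corruption proportional to the size of the matrix. To our knowledge, no dimension-free iteration bound for APG was known in this regime. Our positive results concern the limit $m\to\infty$ at each fixed iteration, with constants that do not depend on the iteration.

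Section 2 shows that (1.1) is well conditioned on the matrices that the algorithm can reach. Section 3 determines how fast $\mu$ may decrease. Section 4 compares the results with the simulations of [11], and Section 5 discusses what remains open.

## 2. The Geometry Seen by the Algorithm.

### 2.1. General Formulation.

*The Algorithm.* Let $\mathcal S_\tau$ and $\mathcal D_\tau$ denote soft-thresholding of the entries and of the singular values. Let $t_{-1}=t_0=1$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ and $\beta_k=(t_{k-1}-1)/t_k$. Then $\beta_0=\beta_1=0$, $0<\beta_k<1$ for $k\ge2$, and $\beta_k\to1$.

Algorithm 2 of [11] starts from zero, forms $Y_k^A=A_k+\beta_k(A_k-A_{k-1})$ and likewise $Y_k^E$, and sets

$$A_{k+1}=\mathcal D_{\mu_k/2}\Big[\tfrac12(D+Y_k^A-Y_k^E)\Big],\qquad E_{k+1}=\mathcal S_{\lambda\mu_k/2}\Big[\tfrac12(D-Y_k^A+Y_k^E)\Big].\tag{2.1}$$

We allow any floor $\bar\mu\in[0,\mu_0]$.

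*The Random Model.* Let $L,R$ be $m\times r$ standard Gaussian matrices, with $r/m\to\alpha\in(0,1)$. Let the $x_{ij}$ be i.i.d. with a fixed symmetric law of finite variance, and let $\rho=\mathbb P(x_{ij}\ne0)$. All these variables are independent. We take

$$A_\star=f(LR^T/m),\qquad E_\star=(x_{ij})/\sqrt m,\tag{2.2}$$

where $f$ is any odd Lipschitz function, applied to the singular values. The choice of $f$ allows arbitrarily ill-conditioned $A_\star$. None of the constants in our theorems depends on $f$ or on the magnitudes of the errors.

### 2.2. Sharpness on the Reachable Matrices.

Let $g$ be standard normal, and let $\xi$ have density $\pi^{-1}\sqrt{4-\xi^2}$ on $[0,2]$. For $p,s\ge0$ and $t>0$, define

$$\begin{aligned}
d_*(p,t)^2&=\alpha t^2+(2\alpha-\alpha^2)p^2+(1-\alpha)\,\mathbb E\big(p\sqrt{1-\alpha}\,\xi-t\big)_+^2,\\
d_1(s,t)^2&=\rho(s^2+t^2)+(1-\rho)\,\mathbb E\big(s|g|-t\big)_+^2 .
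\end{aligned}$$

These are the usual normalized distances from Gaussian noise to the two scaled subdifferentials [3]. In the demixing results of [3], the Gaussian noise comes from randomly rotating one component in the ambient space, which here would be $\mathbb R^{m^2}$. Our model has no such rotation.

Instead, each reachable matrix splits asymptotically into two orthogonal parts. The first behaves spectrally like a Gaussian matrix independent of $A_\star$. The second has Gaussian entries, each independent of the corresponding entry of $E_\star$.

**PROPOSITION 2.1.** *There is a vector space $\mathcal H$ of sequences of random matrices, indexed by $m$, that contains $A_\star,E_\star$ and every $A_k,E_k$, and has the following properties.*

*(a) The limits*

$$\langle H,H'\rangle=\lim\frac{\mathbb E\operatorname{tr}H^TH'}m,\qquad N(H)=\lim\frac{\mathbb E\|H\|_*}m,\qquad \Lambda(H)=\lim\frac{\lambda\,\mathbb E|H|_1}m$$

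*exist on $\mathcal H$, and $\|H\|_F/\sqrt m\to\|H\|\doteq\langle H,H\rangle^{1/2}$ in probability.*

*(b) The form $\langle\cdot,\cdot\rangle$ is a sum of two positive semidefinite forms. Their seminorms satisfy, for all $H\in\mathcal H$, $p,s\ge0$ and $t>0$,*

$$p\|H\|_{\rm I}\le t\,[N(A_\star+H)-N(A_\star)]+d_*(p,t)\|H\|,\tag{2.3}$$

$$s\|H\|_{\rm II}\le t\,[\Lambda(E_\star+H)-\Lambda(E_\star)]+d_1(s,t)\|H\|.\tag{2.4}$$

*Proof.* See Appendices A.1–A.4. ∎

By the Cauchy–Schwarz inequality, $N$ and $\Lambda$ are $1$-Lipschitz for $\|\cdot\|$.

For $\kappa\in(0,1]$, call $(\alpha,\rho)$ **$\kappa$-admissible** if, whenever $p,s\ge0$ and $p^2+s^2=1$, some $t>0$ satisfies

$$d_*(p,t)+d_1(s,t)+\kappa t\le1.\tag{2.5}$$

Section 4 shows that all pairs with $\alpha,\rho\le0.1$ are admissible.

For $X=(A,E)\in\mathcal H^2$, write

$$a=A-A_\star,\qquad e=E-E_\star,\qquad h=a-e,\qquad b=a+e,$$

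$$\gamma(X)=N(A)+\Lambda(E)-N(A_\star)-\Lambda(E_\star),\qquad \operatorname{err}(X)=(\|a\|^2+\|e\|^2)^{1/2}.$$

Thus $\operatorname{err}(X_k)$ is the limit in probability of the Frobenius error at step $k$, divided by $\sqrt m$.

**COROLLARY 2.2.** *If $(\alpha,\rho)$ is $\kappa$-admissible, then $\gamma(X)\ge\frac\kappa2\|h\|-\|b\|$ on $\mathcal H^2$.*

*Proof.* Let $\|H\|>0$. Take $p=\|H\|_{\rm I}/\|H\|$, $s=\|H\|_{\rm II}/\|H\|$, and $t$ as in (2.5). Adding (2.3) for $H$ to (2.4) for $-H$ gives $\gamma(A_\star+H,E_\star-H)\ge\kappa\|H\|$. This also holds when $\|H\|=0$. Now put $H=h/2$, and use the Lipschitz property with $a=H+b/2$ and $e=-H+b/2$. ∎

## 3. The Speed of Continuation.

### 3.1. Two Inequalities for One Step.

Put

$$F_k(X)=\mu_k\gamma(X)+\tfrac12\|b\|^2,\qquad v_k=h_k-h_{k-1},\qquad y_k=h_k+\beta_kv_k,\qquad u_k=y_k-h_{k+1}.$$

The two arguments in (2.1) are $A_\star+y_k/2$ and $E_\star-y_k/2$. Each thresholding moves its argument by at most $\sqrt m\,\mu_k/2$ in Frobenius norm. Hence

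$$\|b_{k+1}\|\le\mu_k,\qquad\|u_k\|\le\mu_k.\tag{3.1}$$

At every $m$, the iterate $X_{k+1}$ minimizes the finite-dimensional version of $F_k(X)+\frac12\|h-y_k\|^2$. By strong convexity, the value at any $X$ exceeds the minimum by at least $\frac12\|b-b_{k+1}\|^2+\frac12\|h-h_{k+1}\|^2$. Define

$$\mathcal E_k=F_k(X_k)+\tfrac12\|v_k\|^2,\qquad \mathcal E_k'=F_k(X_{k+1})+\tfrac12\|v_{k+1}\|^2 .$$

Taking $X=X_k$ and then $X=(A_\star,E_\star)$, and passing to the limit, we obtain

$$\mathcal E_k'+\tfrac12\|u_k\|^2+\tfrac12\|b_{k+1}-b_k\|^2\le\mathcal E_k,\tag{3.2}$$

$$F_k(X_{k+1})+\tfrac12\|b_{k+1}\|^2\le\langle u_k,h_{k+1}\rangle.\tag{3.3}$$

From the definitions, and since $\gamma(X_0)\le0$, we also have

$$\mathcal E_{k+1}=\mathcal E_k'-(\mu_k-\mu_{k+1})\gamma(X_{k+1}),\qquad\mathcal E_0\le\tfrac12\|D\|^2.\tag{3.4}$$

### 3.2. Keeping Pace in the Admissible Region.

**THEOREM 3.1.** *Let $(\alpha,\rho)$ be $\kappa$-admissible. Suppose that $\|D\|\le2\mu_0$ and $1<\eta^{-4}\le1+\kappa^4/2592$. Then*

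$$\operatorname{err}(X_k)\le162\,\kappa^{-3}\mu_k\quad\text{for all }k.$$

*Proof.* Corollary 2.2 gives

$$F_k(X)\ge\tfrac\kappa2\mu_k\|h\|+\tfrac12(\|b\|-\mu_k)^2-\tfrac12\mu_k^2.\tag{3.5}$$

So $V_k\doteq1+\mathcal E_k/\mu_k^2$ is positive. Let $q=\mu_{k+1}/\mu_k\in[\eta,1]$ and $\delta_k=\|u_k\|^2/(2\mu_k^2)$. By Corollary 2.2 and (3.1), $\gamma(X_{k+1})\ge-\mu_k$. Then (3.2) and (3.4) yield $q^2V_{k+1}\le V_k-\delta_k+q^2-q$, and therefore

$$V_{k+1}\le\eta^{-2}(V_k-\delta_k).\tag{3.6}$$

We prove by induction that $V_k\le81/\kappa^2$. Since $\eta\ge1/2$, we have $V_0\le3$ and $V_1\le12$. Let $k\ge1$.

Suppose first that $\delta_{k-1}$ or $\delta_k$ is at least $\kappa^2/32$. Applying (3.6) twice gives $V_{k+1}\le\eta^{-4}V_{k-1}-\kappa^2/32\le81/\kappa^2$.

Otherwise $\|u_j\|<\kappa\mu_j/4$ for $j=k-1,k$. For these $j$, (3.3) and (3.5) imply $\|h_{j+1}\|\le2\mu_j/\kappa$. Hence

$$\|h_k\|\le8\mu_{k+1}/\kappa,\qquad\|h_{k+1}\|\le4\mu_{k+1}/\kappa,\qquad\|b_{k+1}\|\le2\mu_{k+1}.$$

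As $\gamma\le\|h\|+\|b\|$, we get $V_{k+1}\le1+6/\kappa+2+72/\kappa^2\le81/\kappa^2$.

Now (3.5) bounds both $\|h_k\|$ and $\|b_k\|$ by $162\kappa^{-3}\mu_k$. Finally, $\operatorname{err}^2=\frac12(\|h\|^2+\|b\|^2)$. ∎

Take $\mu_0$ comparable to $\|D\|$ and a sufficiently low floor. For every $\epsilon>0$, the error is then at most $\epsilon\|D\|_F$ after $O_{\kappa,\eta}(\log(1/\epsilon))$ SVDs, with probability tending to one. No restarts or inner loops are needed.

### 3.3. The Critical Ratio.

When the rank and the corruption are small fractions, $\mu$ may decrease much faster.

**THEOREM 3.2.** *For every $\eta\in(1/\sqrt2,1)$ there are $c,C>0$, depending only on $\eta$, with the following property. If $\omega\doteq\sqrt{\alpha+\rho}\le c$ and $\|D\|\le2\omega\mu_0$, then*

$$\operatorname{err}(X_k)\le C\omega\mu_k\quad\text{for all }k.\tag{3.7}$$

*In particular, $\mu_0=\|D\|/\omega$ and $\bar\mu=0$ give $\operatorname{err}(X_k)\le C\eta^k\|D\|$.*

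*Proof.* Add (3.2) and (3.3). Bound the inner product by $\frac12\|u_k\|^2+\frac12\|h_{k+1}\|^2$, and apply the identity $\|h\|^2-\|b\|^2=-4\langle a,e\rangle$ to the new errors and to their increments. This gives

$$\mathcal E_k'\le\tfrac12\mathcal E_k-\langle a_{k+1},e_{k+1}\rangle-\langle a_{k+1}-a_k,\,e_{k+1}-e_k\rangle.\tag{3.8}$$

It remains to show that the last two terms are small. Choose $K\ge2$ with $K^2/2+10K+1\le\eta^2K^2$, and then $c$ with $4100K^3\sqrt c\le1$.

For a pair $X$, write $n=\operatorname{err}(X)$ and $\zeta=\|a\|_{\rm I}+\|e\|_{\rm II}$. Taking $p=s=0$ in (2.3)–(2.4) shows that $\gamma(X)\ge-\omega n$.

Next take $p=s=1$ and $t=\omega^{-1/2}\ge2$. Then $d_*^2\le\alpha(t^2+2)$ and $d_1^2\le\rho(1+t^2)+3/t^2$, so $d_*+d_1\le4\sqrt\omega$. Hence

$$\zeta\le\omega^{-1/2}\gamma(X)+4\sqrt\omega\,n.\tag{3.9}$$

The Cauchy–Schwarz inequality for each of the two forms gives, for all $H,H'\in\mathcal H$,

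$$|\langle H,H'\rangle|\le\|H\|_{\rm I}\|H'\|+\|H\|\,\|H'\|_{\rm II}.\tag{3.10}$$

Suppose that $F_k(X)\le K^2\omega^2\mu_k^2$. Then $\gamma(X)\le K^2\omega^2\mu_k$, and (3.9) implies $\zeta\le\omega\mu_k+n/4$. Thus

$$K^2\omega^2\mu_k^2\ \ge\ -\omega\mu_kn+\tfrac12n^2-\zeta n\ \ge\ \tfrac14n^2-2\omega\mu_kn .$$

Solving for $n$ and returning to (3.9), we obtain

$$n\le10K\omega\mu_k,\qquad\zeta\le41K^2\omega^{3/2}\mu_k.\tag{3.11}$$

We now prove by induction that $\mathcal E_k\le K^2\omega^2\mu_k^2$. For $k=0$ this follows from (3.4). If it holds at $k$, then by (3.2) both $X_k$ and $X_{k+1}$ satisfy (3.11). The last two terms of (3.8) expand into five inner products. By (3.10), each is at most $820K^3\omega^{5/2}\mu_k^2$ in absolute value, so together they contribute at most $\omega^2\mu_k^2$. By (3.4),

$$\mathcal E_{k+1}\le(K^2/2+1+10K)\,\omega^2\mu_k^2\le K^2\omega^2\mu_{k+1}^2.$$

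So (3.11) gives (3.7) with $C=10K$. ∎

The constant $1/\sqrt2$ cannot be lowered.

**THEOREM 3.3.** *Let $0<\eta<1/\sqrt2$ and $\bar\mu=0$. For every $\mu_0\in[0.5,0.58]$, with at most one exception, the following hold.*

*(a) Let $\rho=0$ and $f(x)=x$, so that $\|D\|\le2\omega\mu_0$. Then $\sup_k\operatorname{err}(X_k)/(\omega\mu_k)\to\infty$ as $\alpha\to0$.*

*(b) For every sufficiently large fixed $m$, the iterates for $D=\mathbf 1\mathbf 1^T/m$ do not converge to $(D,0)$ at any linear rate.*

*Proof.* See Appendix A.5. ∎

*Effect of the Momentum.* If every $\beta_k$ is replaced by $0$, then $u_k=-v_{k+1}$, and the right side of (3.2) can be replaced by $F_k(X_k)$. Adding three times (3.3) now gives

$$4F_k(X_{k+1})\le F_k(X_k)-6\langle a_{k+1},e_{k+1}\rangle-2\langle a_{k+1}-a_k,e_{k+1}-e_k\rangle.$$

The same induction, with $F_k(X_k)$ in place of $\mathcal E_k$, proves Theorem 3.2 for every $\eta>1/2$. So for small fractions, momentum reduces the permissible speed of continuation. This is a global counterpart of the observation in [10] that the local rate of FISTA is the square root of the unaccelerated rate.

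## 4. Comparison with the Simulations.

*Simulation Conditions.* The experiments of [11] use $\alpha,\rho\in\{0.05,0.1\}$.

**PROPOSITION 4.1.** *Every pair with $\alpha,\rho\le0.1$ is $0.017$-admissible.*

*Proof.* Take $t=1$. Then

$$d_*^2+d_1^2\le0.2+0.19p^2+0.1s^2+\mathbb E(p\xi-1)_+^2+\mathbb E(s|g|-1)_+^2 .$$

The function $x\mapsto(\sqrt x-1)_+^2$ is convex, so on $p^2+s^2=1$ the right side is largest at $p=1$ or $s=1$. Direct integration gives

$$\mathbb E(\xi-1)_+^2=\frac43-\frac{9\sqrt3}{4\pi}<0.093,\qquad \mathbb E(|g|-1)_+^2=4\,\mathbb P(g>1)-\sqrt{\frac2{\pi \mathrm e}}<0.151.$$

Hence $d_*^2+d_1^2<0.483$, and $d_*+d_1<\sqrt{0.966}<0.983$. ∎

After rescaling, the data of [11] have the form (2.2) with $f(x)=x$ and bounded $x_{ij}$, except that the support has a prescribed size. Their choice $\mu_0=0.99\|D\|_2$ is also random. Neither difference affects Theorem 3.1.

Indeed, for fixed $k$ the iterates are Lipschitz in $D$ and in the thresholds, uniformly in $m$, for the norm $\|\cdot\|_F/\sqrt m$. Prescribing the support size changes $O(m)$ entries in probability, which is negligible in that norm. A finite net makes the bound uniform over compact ranges of $\mu_0$. Finally, $\|D\|_2$ is bounded in probability and is at least $\|D\|_F/\sqrt m$.

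*Observations.* The quantity monitored by the stopping rule of [11] equals $(u_k,-u_k)$. By the argument for (3.1), it is $O(\sqrt m\,\mu_k)$ for every input, whether or not recovery succeeds. A stable iteration count is therefore to be expected. What needs explaining is that the output is accurate at that time, and Theorems 3.1 and 3.2 give conditions under which it is.

## 5. Discussions.

One APG step for each value of $\mu$ suffices at proportional rank and corruption, and the critical ratio for small fractions is $1/\sqrt2$. Two limitations remain.

First, we let $m\to\infty$ before $k\to\infty$. We do not prove exact convergence at a fixed $m$, or say how large $m$ must be for a given accuracy.

Second, Theorem 3.1 covers the fractions used in [11] only for $\eta$ very close to $1$, while Theorem 3.2 covers their $\eta=0.9$ only for small fractions. The critical ratio at fixed $(\alpha,\rho)$ is open. Linearization suggests that it is at least $\cos(\theta/2)$, where $\theta$ is the smallest angle between the tangent spaces of the two components. We have not proved this.

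## Appendix A. Proofs and Details.

Sections A.1–A.4 prove Proposition 2.1, and Section A.5 proves Theorem 3.3. We use the graph matrices and trace counting of [2]. Jones and Pesenti [9] expand vector iterations in trees; for our matrix iteration, series-parallel graphs play that role. The resulting splitting extends the "linear plus chaos" decomposition of an entrywise function of a matrix product [13, 7].

### A.1. Networks and Their Moments.

Take three disjoint sets of indices: $m$ rows, $m$ columns and $r$ latent indices. To each pair of indices of different types, attach the corresponding entry of $(x_{ij})$, $L$ or $R$. Denote all these independent variables by $x_{\{i,j\}}$.

A *network* $\Gamma$ is a simple graph with two distinct ordered terminals, built from single edges by series and parallel composition. Each vertex has a type, and adjacent vertices have different types. Each edge $\varepsilon$ has a label $\psi_\varepsilon$, which is a centered function of the relevant variable with all moments finite. By induction, every vertex lies on a simple path between the terminals.

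A network is a *link* if no internal vertex separates its terminals, and a *chain* otherwise. Every network is a series of links. It is also a parallel composition of chains and at most one edge. The internal vertices of a chain induce a connected graph.

If $\Gamma$ has $n$ internal vertices, set

$$Z_\Gamma(i,j)=m^{-(n+1)/2}\sum_\varphi\prod_\varepsilon\psi_\varepsilon(x_{\varphi(\varepsilon)}).\tag{A.1}$$

The sum is over injective, type-preserving maps that send the terminals to $i,j$. If the terminals have the same type, the diagonal is zero. We also allow a trivial one-vertex network, with $Z=I$.

**LEMMA A.1.** *(a) Take any simple graph labelled as above, with the images of some vertices prescribed. Suppose there are $n$ other vertices, of which $n_0$ are isolated. Then $\sum_\varphi\prod_\varepsilon\psi_\varepsilon$ is $O(m^{(n+n_0)/2})$ in every $L^q$, $q<\infty$.*

*(b) For every network and integer $q\ge1$, $\mathbb E\operatorname{tr}(Z_\Gamma Z_\Gamma^T)^q=O(m)$.*

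*Proof.* Expand each moment over copies of the graph. A term vanishes unless every edge image occurs in at least two copies.

(a) Let $q$ be even. Each non-isolated free vertex must share its index with another copy. This leaves at most $q(n-n_0)/2+qn_0$ free indices.

(b) Order the $2q$ copies along the trace. Every index occurs in at least two copies, so its first and last occurrences are distinct.

In a copy other than the first or last, take a path between the terminals. Its initial index occurs in an earlier copy, and its final index in a later one. Each of its edges occurs earlier or later. So some index on the path occurs both earlier and later.

Counting first and last occurrences, twice the number of indices is at most $2q(n+2)-(2q-2)$. There are thus at most $q(n+1)+1$ indices, against the normalization $m^{-q(n+1)}$. ∎

Write $P\simeq Q$ if $\mathbb E\|P-Q\|_F^2=o(m)$. By (b) and Hölder's inequality, polynomials in network matrices have bounded normalized Schatten moments of all orders. By interpolation, a relation $\simeq$ between such polynomials is preserved under multiplication by another one.

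### A.2. Two Product Rules.

**LEMMA A.2.** *Let $\Gamma$ be a link. Let $\Theta$ consist of a link $\Theta_1$ followed by a possibly trivial network $\Theta'$. If the types are compatible, then*

$$Z_\Gamma Z_\Theta\simeq Z_{\Gamma\cdot\Theta}+c(\Gamma,\Theta_1)Z_{\Theta'},\tag{A.2}$$

*where $\Gamma\cdot\Theta$ is the series composition. The constant vanishes unless $\Theta_1$ is, as a typed graph, a reversed copy of $\Gamma$.*

*Proof.* Expand the entry $(i,j)$. Group the terms according to which vertices of $\Gamma$ and $\Theta$ receive the same index, and call these vertices shared. The junction $\ell$ is always shared. If $i=j$, so are the outer terminals.

An edge used by both networks carries a product $\psi\psi'$. Split this into its mean and its centered part; choosing the mean erases the edge. Let $U$ be the set of vertices, other than $i,j$, that become isolated. Every edge meeting $U$ was used by both networks. Hence the vertices of $U$ and all their neighbors are shared.

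Let $\nu$ be the number of shared vertices outside $U$. By Lemma A.1(a), the group is $O(m^{-\nu/2})$ if $i\ne j$, and $O(m^{(1-\nu)/2})$ if $i=j$. So groups with $\nu\ge2$ are $\simeq0$. The case $\nu=0$ is impossible, since $U$ would contain $\ell$ and spread along $\Gamma$ to $i$.

Let $\nu=1$, and let $w$ be the shared vertex outside $U$. Any path that starts in $U$ and avoids $w$ stays in $U$.

If $w=\ell$, then $U$ is empty, because every other vertex of $\Gamma$ reaches $i$ without passing through $\ell$. This group is $Z_{\Gamma\cdot\Theta}$.

If $w\ne\ell$, then $\ell\in U$, so every path in $\Gamma$ from $\ell$ to $i$ meets $w$. Since $\Gamma$ is a link, $w=i$, and $U$ consists of all other vertices of $\Gamma$. In $\Theta$, the set $U$ is the component of $\ell$ after removing $w$, and it does not contain $j$.

The part of $\Theta$ between $\ell$ and $w$ is thus a reversed copy of $\Gamma$. Being a link, it equals $\Theta_1$, and what remains is $\Theta'$ running from $i$ to $j$. The number of placements of $U$, divided by $m^{|U|}$, converges. Summing over the finitely many isomorphisms gives $(c(\Gamma,\Theta_1)+o(1))Z_{\Theta'}$. ∎

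Now fix a row $i$ and a column $j$, and put $z_\Gamma=\sqrt m\,Z_\Gamma(i,j)$. Write $\parallel$ for parallel composition, with $z=1$ for the empty composition.

**LEMMA A.3.** *Let $\Gamma,\Theta_1,\dots,\Theta_n$ be chains from a row to a column, and let $\Theta=\Theta_1\parallel\dots\parallel\Theta_n$. There are constants $c'$ such that, in every $L^q$,*

$$z_\Gamma z_\Theta=z_{\Gamma\parallel\Theta}+\sum_{l=1}^nc'(\Gamma,\Theta_l)\,z_{\Theta\setminus\Theta_l}+o(1).\tag{A.3}$$

*Proof.* Group the terms as before. If $\nu$ shared internal vertices lie outside $U$, the group is $O(m^{-\nu/2})$. When $\nu=0$, the set $U$ is a union of components of the interior of each network, and all edges meeting it are used by both. So either $U$ is empty, or it identifies all of $\Gamma$ with one $\Theta_l$. These cases give the displayed terms. ∎

### A.3. The Space of Reachable Matrices.

Let $\mathcal A$ be the span, with coefficients independent of $m$, of the network matrices from rows to columns. Let $\mathcal H$ be its closure under the seminorm $\limsup_m(\mathbb E\|H\|_F^2/m)^{1/2}$. The matrix $LR^T/m$ comes from a two-edge chain. Truncating the $x_{ij}$ shows that $E_\star\in\mathcal H$.

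*Singular Values.* By (A.2) and induction, every network matrix is $\simeq$ a polynomial in links. Conversely, a word of length $n$ in a fixed finite set of links is $\simeq$ a combination of at most $2^n$ network matrices, with coefficients at most $C^n$. Only the trivial network contributes to the trace.

Hence inner products converge on $\mathcal A$, and $\|P\|_F^2/m$ converges in $L^2$ to a constant for each $P\in\mathcal A$. Moreover, the mean singular value distribution of $P$ converges, with all its moments, to a compactly supported law. So $N(P)$ exists.

An odd Lipschitz function can be approximated uniformly on that support by odd polynomials. Each $P(P^TP)^n$ is $\simeq$ an element of $\mathcal A$. Therefore $A_\star$ and $\mathcal D_\tau[P]$ belong to $\mathcal H$. Since $\mathcal D_\tau$ is nonexpansive, it maps $\mathcal H$ into itself.

*Entries.* Every $z_\Theta$ with $\Theta$ nonempty has mean zero. Iterating (A.3) thus gives Wick's formula for the limiting moments of the chain variables $z_\Gamma$. These variables converge jointly, with all moments, to a centered Gaussian family. They are independent of $x_{ij}$, because a chain never uses the edge $\{i,j\}$.

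Rule (A.3) also shows that, up to $o(1)$, the variables $\sqrt m\,P_{ij}+\text{const}$ with $P\in\mathcal A$ are exactly the finite sums

$$\sum_l\chi_l(x_{ij})\,Q_l(z).\tag{A.4}$$

Here the $Q_l$ are polynomials in finitely many chain variables, and the $\chi_l(x_{ij})$ have all moments. In particular, $\Lambda(P)$ exists.

Sums of the form (A.4) are dense in $L^2$ of the limiting product law. By convergence of moments, an approximation in that space of the soft-thresholded variable holds at large $m$ with asymptotically the same error. So, by nonexpansiveness, for $H\in\mathcal H$ we can approximate $\mathcal S_{\lambda\tau}[H]$ arbitrarily well by $P+c\,\mathbf 1\mathbf 1^T/\sqrt m$, with $P\in\mathcal A$.

If the entries of $H$ are symmetrically distributed, then $\mathcal S_{\lambda\tau}[H]$ and $P$ both have mean zero. In that case $|c|$ is at most the approximation error, and $\mathcal S_{\lambda\tau}[H]\in\mathcal H$.

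All matrices in (2.1) are odd functions of $D$, whose law is symmetric. By induction, they belong to $\mathcal H$. The limits established on $\mathcal A$ extend to $\mathcal H$ by continuity. This proves Proposition 2.1(a).

### A.4. The Two Width Inequalities.

Let $\mathcal A_{\rm I}$ and $\mathcal A_{\rm II}$ be the subspaces of $\mathcal A$ spanned by links and by chains. They are orthogonal: for a link times a reversed chain, both terms on the right of (A.2) have zero trace. The inner products of the two components define the two forms on $\mathcal A$, and these extend to $\mathcal H$ by continuity. It suffices to prove (2.3) and (2.4) for $H\in\mathcal A$.

*Proof of* (2.4). Choose $W\in\mathcal A_{\rm II}$ with $\|W\|=s$ and $\langle W,H\rangle=s\|H\|_{\rm II}$. The variable $\sqrt m\,W_{ij}$ is independent of $x_{ij}$ and converges, with its moments, to $sg$. Computing entry by entry,

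$$\mathbb E\operatorname{dist}_F\big(W,\,t\lambda\,\partial|E_\star|_1\big)^2/m\to d_1(s,t)^2.$$

The subgradient inequality at the nearest point, together with Cauchy–Schwarz, gives (2.4).

*Proof of* (2.3). Choose $W\in\mathcal A_{\rm I}$ with $\|W\|=p$ and $\langle W,H\rangle=p\|H\|_{\rm I}$. For $\sigma>0$, let

$$\begin{aligned}
\Psi(W)&=\max_B\Big\{\sigma\operatorname{tr}W^TB-\sigma t\big(\|A_\star+B\|_*-\|A_\star\|_*\big)-\tfrac12\|B\|_F^2\Big\}\\
&=\tfrac12\|\mathcal D_{\sigma t}[A_\star+\sigma W]\|_F^2-\tfrac12\|A_\star\|_F^2-\sigma\operatorname{tr}W^TA_\star+\sigma t\|A_\star\|_* .
\end{aligned}$$

Extend (A.2) linearly in each link. The constants pairing $W$ with $W^T$, in either order, equal $p^2$. Those pairing $W$ with $L$ or $R$ vanish, because the terminal types differ. So the limiting traces of all words in $L/\sqrt m$, $R/\sqrt m$, $W$ and their transposes depend on $W$ only through $p$.

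They are therefore unchanged if $W$ is replaced by an independent matrix $W'$ with i.i.d. $\mathcal N(0,p^2/m)$ entries. Indeed, $W'$ is a single-edge link in the model with Gaussian $x_{ij}$. Approximating $f$ and $\mathcal D_{\sigma t}$ by polynomials, as in Section A.3, shows that $\mathbb E\Psi(W)/m$ and $\mathbb E\Psi(W')/m$ have the same limit.

By the subgradient inequality,

$$\Psi(W')\le\tfrac12\sigma^2\operatorname{dist}_F\big(W',t\,\partial\|A_\star\|_*\big)^2.$$

Write $A_\star=U\Sigma V^T$, where $U,V$ have $r$ orthonormal columns and $\Sigma\succeq0$ is diagonal. The subdifferential contains every $UV^T+Y$ with $U^TY=0$, $YV=0$ and $\|Y\|_2\le1$. The block of $W'$ orthogonal to $U$ and $V$ is Gaussian of size $m-r$. By the quarter-circle law, the expected squared distance to $t$ times this set, divided by $m$, tends to $d_*(p,t)^2$.

Taking $B=H$ in the definition of $\Psi(W)$ now gives

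$$\langle W,H\rangle-t[N(A_\star+H)-N(A_\star)]\le\frac{\|H\|^2}{2\sigma}+\frac\sigma2d_*(p,t)^2 .$$

The infimum over $\sigma$ yields (2.3). ∎

### A.5. Failure Below the Critical Ratio.

*A Scalar Recursion.* Put $\tau_k=\mu_k/2$ and $T_kz=\frac12(z_k+\beta_k(z_k-z_{k-1}))$. Consider

$$z_{k+1}=T_kz-\tau_k,\qquad z_0=z_{-1}=-1.\tag{A.5}$$

Let $R_k^2=z_k^2+(z_k-z_{k-1})^2$. For the homogeneous recursion, $R_{k+1}^2=\frac12\big(z_k^2+\beta_k^2(z_k-z_{k-1})^2\big)$. This has two consequences.

First, (A.5) satisfies $R_{k+1}\le R_k/\sqrt2+\sqrt2\,\tau_k$. We have $R_0=1$ and $R_1^2=\frac12+2\tau_0^2<1$. For $k\ge1$, we have $\sqrt2\,\tau_k\le\tau_0\le0.29<1-1/\sqrt2$. So $R_k\le1$ for all $k$. Since $|T_kz|\le R_k/\sqrt2$,

$$1+T_kz>\tau_k.\tag{A.6}$$

Second, a homogeneous solution satisfies $R_{k+1}\ge\beta_kR_k/\sqrt2$. Unless $R_2=0$, it is not $O(\eta^k)$. The solution of (A.5) is affine in $\mu_0$, and at $\mu_0=0$ it is homogeneous with $z_2=-1/4$. Hence $z_k=O(\eta^k)$ for at most one $\mu_0$. We exclude that value.

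*Proof of (a).* Here $\|D\|=\omega=\sqrt\alpha$. As $m\to\infty$, the nonzero singular values of $A_\star$ are $1+O(\sqrt\alpha)$, and the entries of $\sqrt m\,A_\star$ tend in law to $\sqrt\alpha\,g$. Thus, for fixed $w$ and $\tau>0$ with $1+w>\tau$, as $\alpha\to0$,

$$\|\mathcal D_\tau[(1+w)A_\star]-(1+w-\tau)A_\star\|+\|\mathcal S_{\lambda\tau}[wA_\star]\|=o(\sqrt\alpha).$$

By (A.6), nonexpansiveness and induction, $\|a_k-z_kA_\star\|+\|e_k\|=o(\sqrt\alpha)$ for each $k$. So $\operatorname{err}(X_k)/\omega\to|z_k|$, and $|z_k|/\mu_k$ is unbounded.

*Proof of (b).* All iterates are multiples of $D$. Identify them with their coefficients, and put $M=\sqrt m$ and $w_k=T_kh$. Then

$$h_{k+1}=\mathcal S_{\tau_k}[1+w_k]-1+s_k,\qquad s_k=\mathcal S_{M\tau_k}[w_k].\tag{A.7}$$

Suppose that the convergence is linear. We have $v_{k+1}=\beta_kv_k-u_k$ with $u_k=O(\eta^k)$. Since $\beta_k\to1$, solving backward gives $v_k=\sum_{j\ge k}u_j/(\beta_k\cdots\beta_j)=O(\eta^k)$. Hence $h_k=O(\eta^k)$.

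We next show that $s_k$ eventually vanishes, using a multiplier of Zames–Falb type [16]. Divide $h_k,w_k,s_k$ by $\tau_k$, and take any pointwise limit of shifts tending to infinity. This gives bounded sequences on $\mathbb Z$ with

$$\eta\hat h_{k+1}=\hat w_k-1+\hat s_k,\qquad\hat w_k=\hat h_k-\hat h_{k-1}/(2\eta),\qquad\hat s_k=\mathcal S_M[\hat w_k].$$

The polynomial $P(\zeta)=\zeta^2-\zeta+\frac12$ has no zero on $|\zeta|=\eta$. The two linear equations therefore give

$$\hat q\doteq\hat w-\hat s=c_0-K*\hat s.$$

Here $c_0$ depends only on $\eta$, and $K$ is the exponentially decaying kernel with symbol $(1-\zeta)^2/P(\zeta)$ on that circle.

Let $K'$ have symbol $(1-\bar\zeta)(1-\zeta)^2/P(\zeta)$. With $x=\operatorname{Re}\zeta$, the real part of this symbol has the sign of

$$\operatorname{Re}\big[(1-\bar\zeta)P(\zeta)\big]=2x^2-(\tfrac32+\eta^2)x+\tfrac12 .$$

This is positive, because $\eta^2<\frac12$. So convolution with $K'$ has a nonnegative quadratic form.

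Take $M>|c_0|$. We have $|\hat q_k|\le M$, and $\hat q_k=M\operatorname{sgn}\hat s_k$ whenever $\hat s_k\ne0$. Multiplying $\hat q_k-\eta\hat q_{k-1}=(1-\eta)c_0-(K'*\hat s)_k$ by $\hat s_k$ gives

$$(1-\eta)(M-|c_0|)\,|\hat s_k|\le-\hat s_k\,(K'*\hat s)_k .$$

Summed over $|k|\le n$, the right side is at most a boundary term that is bounded in $n$. So $\hat s\in\ell^1$. Summing over all $k$ then gives $\hat s=0$ and $\hat w=c_0$.

This holds for every limit, so $w_k/\tau_k\to c_0$, and $s_k=0$ for large $k$. Thus $h$ eventually agrees with an $O(\eta^k)$ solution $h^\circ$ of $h^\circ_{k+1}=T_kh^\circ-\tau_k$, $k\ge2$. There is at most one such solution, and it does not depend on $m$.

Choose $k_1\ge2$ with $1+T_kh^\circ>\tau_k$ for all $k\ge k_1$. Take $m$ so large that $|T_kh^\circ|\le M\tau_k$ for $k\ge k_1$, and $|T_kz|\le M\tau_k$ for $k<k_1$. By (A.6), $h_k=z_k$ for $k\le k_1$.

For $k\ge k_1$, the right side of (A.7) is nondecreasing in $w_k$ and strictly increasing at $T_kh^\circ$. Since $\beta_k>0$, agreement of $h$ and $h^\circ$ at $k+1$ and $k$ forces agreement at $k-1$. Going backward, $z$ and $h^\circ$ agree at $k_1-1$ and $k_1$. So $z_k=O(\eta^k)$, a contradiction. ∎
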